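# The Critical Condition Number and Correction Strength of Hierarchical Sign-Based Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In sign-based hierarchical federated learning, devices send one bit per coordinate, edge servers take a majority vote, and the cloud averages the edge models. A recent method counters inter-cluster drift by adding a correction, damped by a factor $\rho$, before the sign is taken. Its analysis charges only a bias proportional to $1-\rho$ for the damping. We ask how much correction is needed to prevent divergence, and we determine the exact threshold for $Q\ge3$ equally weighted edges whose losses are strongly convex with condition number $\kappa$. If $\kappa<3+2\sqrt2$, no correction is needed. If $\kappa>3+2\sqrt2$, the critical strength is $\rho^\star=1-2\sqrt\kappa/\big((\kappa-1)\sqrt{Q-1}\big)$. Below it, there are quadratic losses with a common minimizer on which the model escapes to infinity, with exact gradients and for every sufficiently small step-size. In the stable regimes, we prove error bounds that involve heterogeneity only at the optimum. The required correction thus jumps at $3+2\sqrt2$, and no fixed $\rho<1$ raises this critical condition number for networks of every size.

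**Index Terms**—Hierarchical federated learning, SignSGD, drift correction, stability, data heterogeneity.

## I. Introduction

Federated learning (FL) trains a shared model on data that remain on the devices. Hierarchical FL (HFL) places edge servers between the devices and the cloud, so that most exchanges stay within a cluster. The device–edge uplink is then the scarce resource. Sign-based stochastic gradient descent (SignSGD) [2] reduces its load to one bit per coordinate.

Kazemi, Azimi-Abarghouyi, Fodor, and Fischione [1] combined these ideas in $\mathtt{HierSignSGD}$ and its drift-corrected version, $\mathtt{DC\text{-}HierSignSGD}$. In the latter, each device adds a fraction $\rho$ of the gap between the global and edge gradients before taking the sign. Their bound contains the term $2(1-\rho)\zeta$, where $\zeta$ measures gradient dissimilarity. They recommend damping and report experiments with $\rho=0.2$ and $\rho=0.07$.

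That bound suggests that damping has a mild, proportional cost. However, $\zeta$ is a supremum over all models, and it is infinite already for least-squares losses with different Hessians. This leads to a basic question: *how much correction is needed to keep training from diverging?* The question is sharpest when all edges have the same minimizer, since there is then no disagreement about the solution. We show that training can diverge even in that case, and we locate the boundary exactly.

### A. Related Literature

SignSGD with majority vote was analyzed for homogeneous workers in [2]. The convex counterexamples of [3] use skewed noise, nonsmoothness, or rank-one sample losses.

For heterogeneous workers, the closest work is [4], which traces non-convergence to the gap between the median and the mean of the gradients. The scale-invariance obstruction of [5] and the recent three-worker example of [6] also rely on local gradients that disagree at the optimum. These results explain a displaced limit. They do not decide whether a minimizer shared by strongly convex losses is stable. The remedies in [4], [6], [7] change the transmitted messages through added noise, compressed increments, or randomized signs. We study the algorithm of [1] unchanged.

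Gradient correction for full-precision FL and HFL appears in [8], [9]. Measuring heterogeneity only at the optimum is standard for full-precision local SGD [10].

Several of our tools are classical. Theorem 2 adapts the $\ell_1$ Lyapunov function of sliding-mode control [11] and uses Samuelson's inequality [12]. The divergence construction draws on dithering of relays [13] and on the logarithmic growth of the triangular part of the Hilbert matrix [14].

### B. Contributions

To our knowledge, this is the first exact divergence threshold for sign-based HFL.

- We show that every $\rho\in[0,1]$ is stable when $\kappa<3+2\sqrt2$, for any number of edges and any dimension. The proof uses the cubed $\ell_3$ distance to the optimum.
- We show that this constant is sharp for every $\rho<1$. Beyond it, sign steps can amplify a weak oscillation through arbitrarily many stages without any increase in the condition number.
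- We match the divergence condition with a convergence bound. This gives the critical correction strength for every $Q\ge3$.

*Notation:* $\|\cdot\|$ is the Euclidean or induced operator norm, $[\mathbf a]_i$ is the $i$th entry of $\mathbf a$, and $\mathbf 1$ is the all-ones vector. The set $\operatorname{Sgn}(a)$ is $\{\operatorname{sgn}a\}$ for $a\neq0$ and $[-1,1]$ for $a=0$. Any fixed value $\operatorname{sgn}0\in[-1,1]$ may be used.

## II. Hierarchical Sign-Based FL With Damped Correction

Edge server $q\in\{1,\dots,Q\}$ has a device set $\mathcal V^q$, a loss $\mathcal F_q:\mathbb R^d\to\mathbb R$, and a fraction $p_q>0$ of the data. The goal is to find the minimizer $\mathbf w^\star$ of $\mathcal F=\sum_qp_q\mathcal F_q$.

Global round $t$ of $\mathtt{DC\text{-}HierSignSGD}$ [1] proceeds as follows.

1. **Broadcast.** Edge $q$ sets $\mathbf v_q^{(t,0)}=\mathbf w^{(t)}$. Its correction is $\boldsymbol\delta_q^{(t-1)}=\nabla\mathcal F(\mathbf w^{(t-1)})-\nabla\mathcal F_q(\mathbf w^{(t-1)})$, with $\boldsymbol\delta_q^{(-1)}=\mathbf 0$.
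2. **Local voting.** For $\tau=0,\dots,T_E-1$, device $k$ computes a stochastic gradient $\hat{\mathbf g}_{qk}^{(t,\tau)}$ at $\mathbf v_q^{(t,\tau)}$, and
$$\mathbf s_q^{(t,\tau)}=\operatorname{sgn}\Big(\sum_{k\in\mathcal V^q}\operatorname{sgn}\big(\hat{\mathbf g}_{qk}^{(t,\tau)}+\rho\boldsymbol\delta_q^{(t-1)}\big)\Big),\qquad \mathbf v_q^{(t,\tau+1)}=\mathbf v_q^{(t,\tau)}-\mu\,\mathbf s_q^{(t,\tau)}.$$
3. **Cloud aggregation.** $\mathbf w^{(t+1)}=\sum_qp_q\mathbf v_q^{(t,T_E)}$.

The choice $\rho=0$ gives $\mathtt{HierSignSGD}$. We write $\eta=\mu T_E$, which bounds the motion of each coordinate in one round.

## III. The Stable Regimes

### A. Assumptions

▶ **A1) Curvature:** Each $\mathcal F_q$ is $m$-strongly convex and has an $L$-Lipschitz gradient in the Euclidean norm.

▶ **A2) Gradient noise:** Each coordinate of $\hat{\mathbf g}_{qk}^{(t,\tau)}-\nabla\mathcal F_q(\mathbf v_q^{(t,\tau)})$ has second moment at most $\sigma^2/B$, where $B$ is the batch-size.

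Assumption A2 covers single-device clusters and IID sampling within clusters, as in [1]. We assume no bound on inter-cluster dissimilarity. Define
$$\kappa=\frac Lm,\qquad\theta=\frac{\kappa-1}{\kappa+1},\qquad\gamma=\frac{\kappa-1}{2\sqrt\kappa},\qquad\zeta_\star^2=\sum_qp_q\|\nabla\mathcal F_q(\mathbf w^\star)\|^2.$$
Then $\theta=\gamma/\sqrt{1+\gamma^2}$, and the conditions $\kappa<3+2\sqrt2$, $\theta<1/\sqrt2$, and $\gamma<1$ are equivalent. Our bounds involve the error level
$$\mathcal E=(1-\rho)\zeta_\star+\sigma\sqrt{2d/B}+3L\eta\sqrt d.$$

### B. Convergence Analysis

**Theorem 1.** *Assume A1–A2 and $\kappa<3+2\sqrt2$, and put $\vartheta=1-\sqrt2\,\theta$. For every $\rho\in[0,1]$,*
$$\frac1{T_G}\sum_{t=1}^{T_G}\mathbb E\|\mathbf w^{(t)}-\mathbf w^\star\|^2\le\frac{2\big(\|\mathbf w^{(0)}-\mathbf w^\star\|_3+\eta d^{1/3}\big)^3}{3\vartheta\eta T_G}+\frac{18\,\mathcal E^2}{\vartheta^2L^2}.$$

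*Proof:* See Appendix A. ∎

For larger condition numbers, a sufficiently strong correction restores stability.

**Theorem 2.** *Assume A1–A2, $\rho\in[0,1]$, and*
$$\Gamma\triangleq(1-\rho)\,\gamma\sqrt{1/\min\nolimits_qp_q-1}<1.$$
*There is a constant $C$, depending only on $d,m,L,\rho$ and the weights, such that*
$$\frac1{T_G}\sum_{t=1}^{T_G}\mathbb E\|\mathbf w^{(t)}-\mathbf w^\star\|\le C\Big(\frac{\|\mathbf w^{(0)}-\mathbf w^\star\|^2}{\eta T_G}+\mathcal E\Big).$$

*Proof:* See Appendix B. ∎

*Remark 1:* If the edges share a minimizer, then $\zeta_\star=0$. With $\mu=1/\sqrt{T_G}$ and $B=T_G$, both bounds are then $\mathcal O(1/\sqrt{T_G})$, even when $\zeta=\infty$.

## IV. Divergence Under Damped Correction

For equal weights, the two theorems cover $\gamma<1$ and $(1-\rho)\gamma\sqrt{Q-1}<1$. Our main result shows that training can diverge as soon as both inequalities are reversed.

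**Theorem 3.** *Let $Q\ge3$, $\kappa>3+2\sqrt2$, and $\rho\in[0,1)$ satisfy $(1-\rho)\gamma\sqrt{Q-1}>1$. There exist a dimension $d$, symmetric matrices $H_1,\dots,H_Q$ with spectra in $[m,L]$, an initial model $\mathbf w^{(0)}$, and constants $c_0,\eta_0>0$ with the following property. For $\mathcal F_q(\mathbf w)=\frac12\mathbf w^\top H_q\mathbf w$, equal weights, exact gradients, and all $\mu,T_E$ with $0<\mu T_E\le\eta_0$,*
$$\|\mathbf w^{(t)}\|\ge c_0(1+\mu T_E\,t)\qquad\text{for all }t\ge0.$$

*Proof:* See Appendix C. ∎

Three aspects of this result deserve comment.

- **Role of $\gamma$.** A coordinate whose gradient oscillates rapidly settles where the *median over time* of that gradient is zero. A slightly skewed zero-mean oscillation can therefore sustain a static gradient almost as large as itself. A $2\times2$ Hessian block passes this gradient to another direction with gain up to $\gamma$. We alternate the two operations on orthogonal subspaces, so the gains multiply while the condition number stays fixed.
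- **Role of $\rho$ and $Q$.** The second condition lets each edge cancel its corrected gradient on a $1/Q$ share of certain coordinates and cast the deciding vote there. These coordinates generate the weak oscillation that is amplified.
- **Role of the sign.** The theorem holds for $T_E=1$, so local steps are not the cause. With full-precision steps, the corrections cancel to first order in the cloud average, and the same instance converges for small $\mu$.

Call $\rho$ *safe* for $(\kappa,Q)$ if
$$\lim_{\mu\to0}\ \limsup_{T_G\to\infty}\frac1{T_G}\sum_{t=1}^{T_G}\|\mathbf w^{(t)}-\mathbf w^\star\|=0$$
for every $d$, $T_E$, initial model, and equally weighted instance satisfying A1 with $\zeta_\star=\sigma=0$. Theorems 1–3 give the following classification.

**Corollary 1.** *Let $Q\ge3$. If $\kappa<3+2\sqrt2$, every $\rho\in[0,1]$ is safe. If $\kappa>3+2\sqrt2$, put*
$$\rho^\star=1-\frac{2\sqrt\kappa}{(\kappa-1)\sqrt{Q-1}}.$$
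*Then every $\rho\in(\rho^\star,1]$ is safe, and no $\rho\in[0,\rho^\star)$ is safe.*

At $\kappa=3+2\sqrt2$, the required strength jumps from $0$ to $1-1/\sqrt{Q-1}$. Without correction, three edges already attain this threshold. For any fixed $\rho<1$, sufficiently many edges attain it.

*Remark 2:* A fixed-point analysis would miss much of this instability. Suppose $\zeta_\star=0$ and zero is a median of the corrected gradients in every coordinate at $\mathbf w$. A mean and a median differ by at most one standard deviation, so (3) below gives $\|\nabla\mathcal F(\mathbf w)\|\le(1-\rho)\gamma\|\nabla\mathcal F(\mathbf w)\|$. Hence no spurious equilibrium exists when $(1-\rho)\gamma<1$, a range in which Theorem 3 can still apply.

*Remark 3:* Theorem 3 is a worst-case statement. Its dimension is very large, and its initial model is specially chosen. The constant in Theorem 2 comes from compactness and is not explicit. We do not settle the boundary $\rho=\rho^\star$, or the case $\kappa=3+2\sqrt2$ outside Theorem 2.

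## V. Examples

Table I evaluates the critical strength.

**Table I.** Critical correction strength.

| | $\kappa=5$ | $\kappa=6$ | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|---|
| $Q=3$ | 0 | 0.307 | 0.503 | 0.857 |
| $Q=4$ | 0 | 0.434 | 0.594 | 0.883 |
| $Q=101$ | 0 | 0.902 | 0.930 | 0.980 |

Well inside the unstable region, three dimensions suffice. Let $Q=d=3$ and
$$\mathcal F_q(\mathbf w)=\tfrac12w_q^2+\tfrac12\sum_{i\ne q}(w_i-2w_q)^2,$$
so that $\kappa=(5+\sqrt{24})^2\approx98$. Take $\rho<1/2$, $\eta\le(1-2\rho)/3$, and $\mathbf w^{(0)}=\mathbf 1$.

Suppose $\mathbf w^{(t)}=r\mathbf 1$ with $r\ge1$, and the correction was computed at $r'\mathbf 1$ with $0\le r'\le r$. By induction on $\tau$, the corrected gradient of edge $q$ equals $5r-13\tau\mu-4\rho r'>0$ in coordinate $q$. It equals $-r+3\tau\mu+2\rho r'<0$ in the other two. Each coordinate is thus pushed outward by two edges and inward by one, and $\mathbf w^{(t)}=(1+\eta t/3)\mathbf 1$.

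## VI. Conclusion

Damping the drift correction in sign-based HFL can cost stability, even when all edges agree on the solution. For strongly convex losses, no correction is needed for stability below condition number $3+2\sqrt2$. Above it, the critical value of the damping $1-\rho$ is exactly $1/(\gamma\sqrt{Q-1})$. Determining the threshold in a prescribed dimension remains open.

## Appendix A: Proof of Theorem 1

Suppose $f$ satisfies A1, and let $\mathbf v=\mathbf w'-\mathbf w$ and $\mathbf g=\nabla f(\mathbf w')-\nabla f(\mathbf w)$. With $\bar L=(L+m)/2$, [15, Thm. 2.1.12] gives
$$\|\mathbf g\|^2+mL\|\mathbf v\|^2\le(L+m)\langle\mathbf g,\mathbf v\rangle,\quad\text{equivalently}\quad\|\mathbf g-\bar L\mathbf v\|\le\theta\bar L\|\mathbf v\|.\tag{1}$$
The function $\mathcal G_q=(1-\rho)\mathcal F_q+\rho\mathcal F$ satisfies A1. Put $\mathbf x_q(\mathbf w)=\nabla\mathcal G_q(\mathbf w)-\nabla\mathcal G_q(\mathbf w^\star)$ and $\mathbf u^{(t)}=\mathbf w^{(t)}-\mathbf w^\star$.

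**Lemma 1.** *For $t\ge1$ and each $\tau$, there are nonnegative random vectors $\mathbf e_q^{(t,\tau)}$ with $\sum_qp_q\mathbb E\|\mathbf e_q^{(t,\tau)}\|^2\le\mathcal E^2$ such that $[\mathbf s_q^{(t,\tau)}]_i=\operatorname{sgn}[\mathbf x_q(\mathbf w^{(t)})]_i$ whenever $|[\mathbf x_q(\mathbf w^{(t)})]_i|>[\mathbf e_q^{(t,\tau)}]_i$.*

*Proof:* Let $\mathbf b=\nabla\mathcal F_q(\mathbf v_q^{(t,\tau)})+\rho\boldsymbol\delta_q^{(t-1)}-\mathbf x_q(\mathbf w^{(t)})$. Both $\mathbf v_q^{(t,\tau)}$ and $\mathbf w^{(t-1)}$ lie within $\eta\sqrt d$ of $\mathbf w^{(t)}$. Hence
$$\|\mathbf b\|\le(1-\rho)\|\nabla\mathcal F_q(\mathbf w^\star)\|+3L\eta\sqrt d.$$
Let $\mathbf n_k$ be the noise of device $k$, and set
$$[\mathbf e_q^{(t,\tau)}]_i=|[\mathbf b]_i|+\Big(\frac2{|\mathcal V^q|}\sum_k[\mathbf n_k]_i^2\Big)^{1/2}.$$
If $|[\mathbf x_q]_i|$ exceeds this value, fewer than half the devices have $|[\mathbf n_k]_i|\ge|[\mathbf x_q]_i|-|[\mathbf b]_i|$. All the others vote $\operatorname{sgn}[\mathbf x_q]_i$. Minkowski's inequality gives the moment bound. ∎

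Fix $t\ge1$, $\tau$, and $q$, and drop these indices. Let $W=\{i:u_i\neq0,\ s_i\ne\operatorname{sgn}u_i\}$. For $i\in W$, Lemma 1 gives $\bar L|u_i|\le|\bar Lu_i-x_i|+e_i$. By (1), the restriction of $\mathbf u$ to $W$ has norm at most $\theta\|\mathbf u\|+\|\mathbf e\|/\bar L$. Therefore
$$\sum_iu_i|u_i|s_i\ge\|\mathbf u\|^2-2\Big(\theta\|\mathbf u\|+\frac{\|\mathbf e\|}{\bar L}\Big)^2\ge\vartheta\|\mathbf u\|^2-\frac{8\|\mathbf e\|^2}{\vartheta L^2}.$$
The last step uses $((1-\vartheta)a+b)^2\le(1-\vartheta)a^2+b^2/\vartheta$ and $\bar L\ge L/2$.

Let $\Psi_t=\frac13\|\mathbf u^{(t)}\|_3^3$. For scalars with $|h|\le\eta$,
$$\tfrac13|u+h|^3\le\tfrac13|u|^3+u|u|h+\eta^2|u|+\tfrac13\eta^3.$$
We apply this to $\mathbf u^{(t+1)}=\mathbf u^{(t)}-\mu\sum_{q,\tau}p_q\mathbf s_q^{(t,\tau)}$. Using $\eta\|\mathbf u\|_1\le\frac\vartheta2\|\mathbf u\|^2+\frac{d\eta^2}{2\vartheta}$ and $d\eta^2\le\mathcal E^2/L^2$, we obtain
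$$\frac{\mathbb E\Psi_{t+1}-\mathbb E\Psi_t}{\eta}\le-\frac\vartheta2\,\mathbb E\|\mathbf u^{(t)}\|^2+\frac{9\mathcal E^2}{\vartheta L^2}.$$
Summing over $t=1,\dots,T_G$ and using $\|\mathbf u^{(1)}\|_3\le\|\mathbf u^{(0)}\|_3+\eta d^{1/3}$ completes the proof.

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A, translate $\mathbf w^\star$ to the origin, and put $m'=(1-\Gamma)m$.

**Lemma 2.** *For all $\mathbf w,\mathbf w'$, with $\mathbf v=\mathbf w'-\mathbf w$,*
$$\sum_i\min_q\ v_i\,[\mathbf x_q(\mathbf w')-\mathbf x_q(\mathbf w)]_i\ge m'\|\mathbf v\|^2.\tag{2}$$

*Proof:* Assume $\mathbf v\ne\mathbf 0$. Let $\mathbf g_q=\nabla\mathcal F_q(\mathbf w')-\nabla\mathcal F_q(\mathbf w)$, $\mathbf g=\sum_qp_q\mathbf g_q$, and $\phi=\langle\mathbf g,\mathbf v\rangle/\|\mathbf v\|\ge m\|\mathbf v\|$. Let $\varsigma_i^2=\sum_qp_q[\mathbf g_q-\mathbf g]_i^2$. By (1) and $\|\mathbf g\|\ge\phi$,
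$$\sum_i\varsigma_i^2\le(L+m)\phi\|\mathbf v\|-mL\|\mathbf v\|^2-\phi^2\le\gamma^2\phi^2.\tag{3}$$
The deviations $[\mathbf g_q-\mathbf g]_i$ have weighted mean zero, so Cauchy–Schwarz gives $|[\mathbf g_q-\mathbf g]_i|\le\varsigma_i\sqrt{1/p_q-1}$. Also, $\mathbf x_q(\mathbf w')-\mathbf x_q(\mathbf w)=\mathbf g+(1-\rho)(\mathbf g_q-\mathbf g)$. The left side of (2) is therefore at least $(1-\Gamma)\phi\|\mathbf v\|$. ∎

**Step 1: The limiting dynamics.** Let $\mathbf x_q$ be any $L$-Lipschitz maps that vanish at $\mathbf 0$ and satisfy (2). Let $\mathbf u(r)$ be a Lipschitz path with $\|\mathbf u(0)\|=1$ such that, almost everywhere,
$$\dot{\mathbf u}=-\sum_qp_q\mathbf s_q,\qquad s_{qi}\in\operatorname{Sgn}(x_{qi}),\qquad x_{qi}=[\mathbf x_q(\mathbf u)]_i.\tag{4}$$
We show that $\mathbf u$ reaches $\mathbf 0$ before time $T_*=1+L\sqrt d/m'$.

Let $\pi_i(r)$ be the smallest weighted median of $x_{1i},\dots,x_{Qi}$. It is Lipschitz in $r$. Define
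$$V=\sum_{i,q}p_q\big(|x_{qi}|-|x_{qi}-\pi_i|\big).$$
A median minimizes the mean absolute deviation, so $V\ge0$. Moreover, $V(0)\le L\sqrt d$.

Choose $s'_{qi}\in\operatorname{Sgn}(x_{qi}-\pi_i)$ with $\sum_qp_qs'_{qi}=0$. A Lipschitz function has zero derivative almost everywhere on its zero set. Thus, almost everywhere,
$$\dot V=\sum_i\sum_qp_q(s_{qi}-s'_{qi})\,\dot x_{qi}.$$
If $\pi_i\ne0$, the coefficients $p_q(s_{qi}-s'_{qi})$ have a common sign and sum to $-\dot u_i$. The inner sum is then a convex combination of the numbers $-\dot u_i\dot x_{qi}$.

If $\pi_i=0$, a coefficient can be nonzero only where $x_{qi}=0$, and there $\dot x_{qi}=0$. The inner sum is then zero, and it equals $-\dot u_i\dot x_{qi}$ for a median edge $q$.

Applying (2) to difference quotients now gives
$$\dot V\le-\sum_i\min_q\dot u_i\dot x_{qi}\le-m'\|\dot{\mathbf u}\|^2.$$
While $\mathbf u\ne\mathbf 0$, (2) also provides a coordinate with $u_ix_{qi}>0$ for every $q$. In that coordinate $|\dot u_i|=1$. Hence $\dot V\le-m'$, which proves the claim.

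**Step 2: The discrete dynamics.** Put $e_t=\eta+T_E^{-1}\sum_{\tau,q}p_q\|\mathbf e_q^{(t,\tau)}\|$. For $t\ge1$, let $R=\|\mathbf u^{(t)}\|$ and $n=\lfloor T_*R/\eta\rfloor+1$. We claim that there is $\epsilon>0$, depending only on the parameters listed in the theorem, such that on every sample path
$$\eta\sum_{j<n}e_{t+j}\le\epsilon R^2\quad\Longrightarrow\quad\min_{1\le j\le n}\|\mathbf u^{(t+j)}\|\le R/2.\tag{5}$$

Otherwise, take counterexamples with $\epsilon\to0$. Divide models, gradients, errors, and step-sizes by $R$. This preserves (2) and the Lipschitz constant. The rescaled $\eta$ tends to zero because $e_t\ge\eta$.

Let each local vote occupy a time interval of length $\mu$, and integrate the weighted average of the votes. The resulting path passes through the cloud iterates, and the errors tend to zero in $L^1[0,T_*]$. Along a subsequence, the maps $\mathbf x_q$ converge locally uniformly, the paths converge uniformly, and the votes converge weak-$*$.

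Consider a compact interval on which a limiting $x_{qi}$ does not vanish. By Lemma 1, the corresponding votes converge there in measure to its sign. The limit therefore satisfies (4), with $\|\mathbf u\|\ge1/2$ on $[0,T_*]$. This contradicts Step 1.

**Step 3: Summation.** Starting at $t=1$, divide the rounds into epochs. An epoch ends when the distance to the origin has halved or after $n$ rounds, whichever comes first. Let $R_k$ be the starting distance of epoch $k$, and let $E_k=\eta\sum e_t\ge\eta^2$, summed over that epoch.

Within the epoch, $\|\mathbf u^{(t)}\|\le C(R_k+\eta)$. If the distance fails to halve, (5) gives $E_k>\epsilon R_k^2$. In either case,
$$R_{k+1}^2\le\tfrac14R_k^2+CE_k,\qquad\eta\sum_{t\in\text{epoch }k}\|\mathbf u^{(t)}\|\le C(R_k^2+\eta^2).$$
Summing over the epochs that start by round $T_G$ gives
$$\eta\sum_{t=1}^{T_G}\|\mathbf u^{(t)}\|\le C\Big(\|\mathbf u^{(1)}\|^2+\eta\sum_{t=1}^{T_G}e_t\Big).$$
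The theorem follows from $\mathbb Ee_t\le\eta+\mathcal E$ and $\|\mathbf u^{(1)}\|\le\|\mathbf u^{(0)}\|+\eta\sqrt d$.

## Appendix C: Proof of Theorem 3

Symbols introduced here are local to this appendix, and vectors are not set in bold. After rescaling the losses, we may assume $m=1/(1+\theta)$ and $L=1/(1-\theta)$. We use the following terms.

- The *time* of round $t$ is $r_t=1+\eta t$.
- A *signal* is a Lipschitz map $\xi$ on $[1,\infty)$ with $\xi(16r)=16\xi(r)$. Its Lipschitz constant in $\|\cdot\|_\infty$ is $\operatorname{Lip}\xi$.
- For an integer $P$, a *$P$-window* is the set of rounds with $r_t\in[16^{l/P},16^{(l+1)/P})$ for some integer $l\ge0$.
- A vote $s\in[-1,1]$ *follows* a quantity $a$ if $s=\operatorname{sgn}a$ whenever $|a|>C\eta$.

The constant $C$ and the constants in $O(\cdot)$ may depend on the instance, but not on $t$, $\mu$, or $T_E$. The value of $\eta$ is chosen last.

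### A. Auxiliary Lemmas

**Lemma 3.** *If $N^2=0$ and $\|N\|\le\gamma_0$, then $\mathcal H(N)=I+N+N^*+2NN^*$ has spectrum in $[1/(1+\theta_0),1/(1-\theta_0)]$, where $\theta_0=\gamma_0/\sqrt{1+\gamma_0^2}$.*

*Proof:* Since $N^2=0$, the left and right singular vectors of the nonzero singular values are mutually orthogonal. Thus $\mathcal H(N)$ is a direct sum of an identity and blocks $\begin{pmatrix}1&a\\a&1+2a^2\end{pmatrix}$ with $0<a\le\gamma_0$. Their eigenvalues are $1/(1\pm a/\sqrt{1+a^2})$. ∎

The next lemma gives variables different speeds by replicating coordinates. Let $Y$ be a finite-dimensional coordinate space with inner product $\sum_\alpha\omega_\alpha y_\alpha y'_\alpha$. Give $Y^Q$ the average of the inner products of its $Q$ components, which we call *slots*.

**Lemma 4.** *Let the weights $\omega_\alpha$ and speeds $\nu_\alpha$ be positive rationals. Let $\mathbf H$ be self-adjoint on $Y^Q$ with spectrum in $[m,L]$. Write*
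$$\mathbf H(y,\dots,y)=(W_0y,\dots,W_{Q-1}y),\qquad A=\frac1Q\sum_gW_g,\qquad A_g=(1-\rho)W_g+\rho A.$$
*There are quadratic losses as in Theorem 3 and an injective linear map $E$ such that the run started at any $Ey^0$ has iterates $Ey^t$, where*
$$y_\alpha^{t+1}=y_\alpha^t-\frac{\eta\nu_\alpha}Q\sum_gs_{g,\alpha}^t,\qquad s^t_{g,\alpha}\in[-1,1].\tag{6}$$
*For $t\ge1$, the vote $s_{g,\alpha}^t$ follows $[A_gy^t]_\alpha$.*

*Proof:* Choose $n_0$ so that every $n_\alpha=n_0\omega_\alpha\nu_\alpha^2$ is a positive integer. Index the model coordinates by $(g,\alpha,i)$, with $g\in\mathbb Z_Q$ and $1\le i\le n_\alpha$. The map $U:Y^Q\to\mathbb R^d$ with entries $y_{g,\alpha}/\nu_\alpha$ is a multiple of an isometry. Put $Ey=U(y,\dots,y)$.

Index the edges by $\mathbb Z_Q$. Let $H_0$ equal $U\mathbf HU^{-1}$ on the range of $U$ and the identity on its orthogonal complement. Let $H_q$ be its conjugate under the shift $g\mapsto g+q$.

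The range of $U$ is preserved by each $H_q$ and by the sign map. If the cloud iterates so far are shift-invariant, the local run of edge $q$ is the shift of that of edge $0$. The next cloud iterate is therefore shift-invariant too.

For $t\ge1$, the corrected gradient of edge $0$ has entries $[A_gy^t]_\alpha/\nu_\alpha+O(\eta)$ throughout the round. Taking $s^t_{g,\alpha}$ to be the average of its $T_E$ signs gives (6). ∎

We next build a clock that generates any prescribed signal.

**Lemma 5.** *For every signal $\xi$ and $\delta>0$, there are linear maps $M,R$ and a vector $z^0\in\mathbb R^J$, with $z_1^0=1$ and $[Mz]_1=z_1$, such that the following holds for small $\eta$. Suppose $z^1=z^0+O(\eta)$ and $z^{t+1}=z^t+\eta s^t$ for $1\le t<T$, where $s_i^t$ follows $[Mz^t]_i$. Then $\|Rz^t-\xi(r_t)\|_\infty\le\delta r_t$ for $t\le T$.*

*Proof:* The first coordinate satisfies $z_1^t=r_t+O(\eta)$. Let the votes of the next two coordinates follow $u=M_0(z_2,z_3)^\top$, where
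$$M_0=\frac12\begin{pmatrix}1&-3\\3&1\end{pmatrix},\qquad u^0=(1,0).$$
In the first quadrant, away from the axes, $u$ has velocity $(-1,2)$. Near the positive first axis, $u_2$ increases at rate at least $1$, so the uncertain strip is crossed in time $O(\eta)$. The same holds in the other quadrants by rotation.

A quarter-turn starting at distance $a$ thus takes time $a+O(\eta)$ and ends at distance $2a+O(\eta)$. After $l$ quarter-turns, the time and the distance both equal $2^l(1+O(\eta))$. Hence $u^t=u^\star(r_t)+O(\eta r_t)$. Here $u^\star(r)=(2-r,2r-2)$ on $[1,2]$, and $u^\star(2r)$ is $2u^\star(r)$ rotated by a right angle. As $r$ runs through $[1,16]$, the point $u^\star(r)/r$ travels once around the square $\|u\|_1=1$.

A line through interior points of two opposite sides defines a linear functional of $(u,z_1)$. Along the ideal path, its sign is a square wave invariant under $r\mapsto16r$. Add a coordinate whose vote follows this functional. The crossings are transversal, so this coordinate integrates the square wave with error $O(\eta r_t)$.

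The indicator of an arc inside one side is half the difference of two such waves, using lines that meet on the opposite side. These indicators span a dense subspace of $L^1[1,16]$. Choose a finite vector-valued combination $\varphi$ of waves with $\int_1^{16}\|\varphi-\xi'\|_\infty\le\delta/4$. Self-similarity gives $\int_1^r\|\varphi-\xi'\|_\infty\le\delta r/2$.

Let $R$ be the same combination of the added coordinates, using separate coordinates for each output. Their initial values do not affect any vote, so we can choose them to give $Rz^0=\xi(1)$. ∎

The last lemma shows that a small majority over time suffices for tracking.

**Lemma 6.** *Let $S$ be symmetric positive definite, and let $\beta,\delta,C_0>0$. There are an integer $\nu$ and $\delta'>0$ such that the following holds for every large $P$ and then every small $\eta$. Suppose $e^0=0$ and, for $t<T$,*
$$e^{t+1}=e^t-\eta\nu Ss^t+\eta f^t,\qquad\|s^t\|_\infty\le Q,\quad\|f^t\|_\infty\le C_0.$$
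*Suppose also that whenever $\pm e_i^t>\delta'r_t$ throughout a $P$-window contained in $[0,T)$, the average of $\pm s_i^t$ over that window is at least $\beta$. Then $\|e^T\|_\infty\le\delta r_T$.*

*Proof:* Choose $\nu$ with $\nu\beta\ge1+C_0\|S^{-1}\|_{\infty\to\infty}$. The constants $C_1,\dots,C_4$ below do not depend on $\delta'$, $P$, $\eta$, or $T$.

Consider a complete window that starts at time $r$ in state $e$. Its duration $\Delta$ is at most $3r/P$, and each coordinate moves by at most $C_1\Delta$ within it. The hypothesis applies to every $i$ with $|e_i|>2\delta'r+C_1\Delta$. The average vote $\bar s$ therefore satisfies
$$e^\top\bar s\ge\beta\|e\|_1-C_2(\delta'+1/P)r.$$
Consequently, $e^\top S^{-1}e$ changes across the window by at most
$$-2\Delta\big[\|e\|_1-C_3(\delta'+1/P)r\big].$$
It can increase only when the bracket is negative. Induction over windows, together with the bound on motion within a window, gives $\|e^t\|_\infty\le C_4(\delta'+1/P)r_t$ for $t\le T$. Take $\delta'$ and $1/P$ small. ∎

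### B. The Instance

**Constants.** Put $\gamma_1=1/((1-\rho)\sqrt{Q-1})$. By hypothesis, we can fix $\gamma_0$ with $\max\{1,\gamma_1\}<\gamma_0<\gamma$. Fix an odd $k\ge3$ with $\lambda=(k+1)/(k-1)<\gamma_0$.

By Lemma 3, there is $\varepsilon\in(0,1)$ such that every self-adjoint operator within $16\varepsilon/(1-\rho)$ of an operator $\mathcal H(N)$ from that lemma has spectrum in $[m,L]$. Choose integers $n,K\ge2$ and amplitudes $a_c,a_o$, in the order displayed, so that
$$\varepsilon\ln n\ge5,\qquad a_c=\frac\varepsilon{100n},\qquad a_o=\frac{\varepsilon a_c}{100},\qquad(\lambda/\gamma_0)^{K-1}\le\varepsilon a_o.$$

The space $Y$ consists of an *amplifier* $(y_1,\dots,y_K)$ and three *control* blocks: an output $o$, a carrier $c$, and a clock $\tilde z$.

**Amplifier.** Let $V_j$ be the space of functions of $(b_1,\dots,b_j)\in\mathbb Z_k^j$, with weights $k^{-j}$. Thus $V_0\subset V_1\subset\cdots$ isometrically. Let $D_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$. It is a difference of conditional averages, so $\|D_j\|_{\infty\to\infty}\le2$.

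For $y_j\in V_j$, define $(Ny)_j=\gamma_0D_jy_{j+1}$ for $j<K$, and $(Ny)_K=0$. Then $N^2=0$ and $\|N\|\le\gamma_0$. Put $x=(I+N^*+NN^*)y$, that is,
$$x_j=S_jy_j+\gamma_0D_{j-1}y_{j-1},\qquad S_j=I+\gamma_0^2D_j\ \ (j<K),\qquad S_K=I,\tag{7}$$
where the second term of $x_j$ is absent for $j=1$. The map $y\mapsto x$ is invertible, and $\mathcal H(N)y=(I+N)x$.

**Amplifier targets.** Let $\beta=1/(4k)$. Take the $1$-periodic function equal to $1$ on $[0,\frac{k+1}{2k})$ and to $-\lambda$ on the rest of the period. Average its translates over $[0,\beta]$. The result $\psi$ is Lipschitz, equals $1$ on a fraction $\frac12+\beta$ of the period, and satisfies
$$|\psi|\le\lambda,\qquad\sum_{b\in\mathbb Z_k}\psi(\,\cdot+b/k)=0.$$

Start with the constant function $\xi_1(r)=r\in V_0$, the tolerance $\delta_1=a_o$, and $\nu_0=0$. For $j=1,\dots,K$ in turn, apply Lemma 6 with $S_j$, $\beta$, $\delta_j$, and $C_0=2\gamma_0\nu_{j-1}+\operatorname{Lip}\xi_j$. This gives the speed $\nu_j$ of $y_j$, a number $\delta_j'$, and a window parameter $P_j$. Take $P_j$ large enough that
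$$16^{-1/P_j}\big(\tfrac12+\beta\big)>\tfrac12(1+\beta).\tag{8}$$
Set $\delta_{j+1}=\min\{a_o,\delta_j'/(4\gamma_0)\}$ and, for $j<K$,
$$\xi_{j+1}(r)=-\gamma_0^{-1}\,\xi_j(r)\,\psi\big(P_j\log_{16}r+b_j/k\big).\tag{9}$$
Each $\xi_j$ is a signal with values in $V_{j-1}$. Moreover, $D_j\xi_{j+1}=\xi_{j+1}$ and $\|\xi_K(r)\|_\infty\le\varepsilon a_or$.

**Output.** The block $o\in V_K$ has target $o^\star=\xi_K/\varepsilon$. Apply Lemma 6 with matrix $I$, margin $1/4$, tolerance $\delta_{K+1}$, and $C_0=\operatorname{Lip}o^\star$. This gives $\nu_o$, $\delta_o'$, and $P_o\ge4$. The speed of $o$ is $Q\nu_o$.

**Carrier.** This block matters only for even $Q$, where it neutralizes an unpaired vote. Let $c\in\mathbb R^n$ have weights $1/n$. Divide each interval $[r_-,r_+]=[16^{l/P_o},16^{(l+1)/P_o}]$ into four equal parts, and define the target $c^\star$ on them as follows.

1. All entries equal $-a_cr_-$.
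2. Entries $1,\dots,n$ move linearly to $a_cr_-$, one after another.
3. All entries equal $a_cr_-$.
4. Entries $1,\dots,n$ move linearly to $-a_cr_+$, one after another.

The tolerance is $\delta_c=a_c/(10n)$. The speed is $Q\nu_c$ for an integer $\nu_c\ge\operatorname{Lip}c^\star$.

Let $\mathcal T$ be the $n\times n$ matrix with entries $1/(i-j)$ off the diagonal and zeros on it. Hilbert's inequality gives $\|\mathcal T\|\le\pi$ [16]. While $c_i^\star$ rises, every term of $[\mathcal Tc^\star]_i$ is nonnegative, and their sum is at least $a_cr_-\ln n$. Since $r_+\le2r_-$, at such times
$$\tfrac Q{Q-1}c_i^\star-\varepsilon[\mathcal Tc^\star]_i\le-a_cr/2.\tag{10}$$
While $c_i^\star$ falls, the same expression is at least $a_cr/2$.

**Clock.** Apply Lemma 5 to the signal $(o^\star,c^\star)$ with accuracy $\frac14\min\{\delta_o',\delta_c\}$, and write $Rz=(\hat o,\hat c)$. The block $\tilde z\in\mathbb R^J$ has speed $Q$. Put $z=\tilde z$ for odd $Q$, and $z=\tilde z-\frac12\tilde z_1\mathbf 1$ for even $Q$.

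Initialize $z$ as in Lemma 5, and initialize $x_j,o,c$ at their targets for $r=1$. Whatever the votes, $\|\tilde z^t\|_\infty\le C_zr_t$ with $C_z=\|\tilde z^0\|_\infty+Q$. Put $a_z=20C_z/\varepsilon$, and give each clock coordinate a positive rational weight at most $1/(Ja_z^2)$.

**Corrected gradients.** Let $A^0$ equal $\mathcal H(N)$ on the amplifier and the identity on the control blocks. Obtain the self-adjoint operator $A$ by adding $-\varepsilon o$ to the $y_K$ rows and $-\varepsilon y_K$ to the $o$ rows.

Let $\bar y_1$ and $\bar c$ be the means of $y_1$ and $c$. Define three linear maps into the control blocks $(o,c,\tilde z)$:
$$\ell y=(\hat o-o,\ \hat c-c,\ Mz),\qquad Gy=\bar y_1(\mathbf 1,\mathbf 1,a_z\mathbf 1),\qquad hy=(\bar c\,\mathbf 1,\ \mathcal Tc,\ a_z\bar y_1\mathbf 1).$$
In the weighted norms, $\|G\|\le\sqrt3$ and $\|h\|\le4$.

Call slot $0$ the *pivot*. For even $Q$, call slot $Q-1$ the *helper*. The remaining slots are even in number and are called *paired*. Define $\Theta_g$ for $g\ge1$ as follows.

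- For odd $Q$, set $\Theta_g=(-1)^gG$.
- For even $Q$, set $\Theta_g=(-1)^gG+h/(Q-2)$ on paired slots, and $\Theta_{Q-1}=-h$.

In both cases, $\sum_{g\ge1}\Theta_g=0$ and $\|\Theta_g\|\le4$. Set $A_g=A$ on the amplifier rows. On the control rows, set
$$A_0=-\varepsilon'\ell,\qquad A_g=\frac{QA+\varepsilon'\ell}{Q-1}+\varepsilon\Theta_g\quad(g\ge1).\tag{11}$$
Then $\frac1Q\sum_gA_g=A$. Bounded speeds give $\|\ell y^t\|_\infty\le C_\ell r_t$, with $C_\ell$ independent of $\varepsilon'$. Choose $\varepsilon'>0$ with $\varepsilon'\|\ell\|\le\varepsilon$ and $\varepsilon'C_\ell\le a_o$.

**Hessian.** We now realize these maps as in Lemma 4. Put $\chi_0=-1$ and $\chi_g=1/(Q-1)$ for $g\ge1$. Let $\mathbf N$ act on $Y^Q$ as $N$ on the amplifier part of each slot. On the control part, let its value in slot $g$ be $\chi_g/(1-\rho)$ times the mean over slots.

Since $\sum_g\chi_g=0$ and $\frac1Q\sum_g\chi_g^2=1/(Q-1)$, we have $\mathbf N^2=0$ and $\|\mathbf N\|\le\max\{\gamma_0,\gamma_1\}=\gamma_0$.

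Let $W_g^0,A_g^0$ be the maps that Lemma 4 associates with $\mathcal H(\mathbf N)$. Then $A_g^0$ equals $\mathcal H(N)$ on the amplifier and $(1+\chi_g)I$ on the control blocks. Hence $\|A_g-A_g^0\|\le7\varepsilon$ and $\|A-A^0\|\le\varepsilon$. Thus $W_g=(A_g-\rho A)/(1-\rho)$ satisfies $\|W_g-W_g^0\|\le8\varepsilon/(1-\rho)$.

Let $\Pi$ be the orthogonal projection of $Y^Q$ onto the vectors $(y,\dots,y)$. Let $Z$ send $(y,\dots,y)$ to $((W_g-W_g^0)y)_g$ and vanish on $\ker\Pi$. The operator $\Pi Z$ is self-adjoint because $A-A^0$ is. Therefore
$$\mathbf H=\mathcal H(\mathbf N)+Z+Z^*(I-\Pi)$$
is self-adjoint and sends $(y,\dots,y)$ to $(W_gy)_g$. It lies within $16\varepsilon/(1-\rho)$ of $\mathcal H(\mathbf N)$, so its spectrum is in $[m,L]$. Lemma 4 now supplies the losses.

### C. The Trajectory

We prove by induction that, for small $\eta$ and all $t$ and $j$,
$$\|x_j^t-\xi_j(r_t)\|_\infty\le\delta_jr_t,\qquad\|o^t-o^\star(r_t)\|_\infty\le\delta_{K+1}r_t,\qquad\|c^t-c^\star(r_t)\|_\infty\le\delta_cr_t.\tag{12}$$
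This holds at $t=0$. Assume it for all $t<T$, and write $r=r_t$. The uncorrected round $t=0$ changes the state and the window averages by only $O(\eta)$.

By (7), $\bar y_1$ equals the mean of $x_1$, and
$$y_K=x_K-\tfrac{\gamma_0}{1+\gamma_0^2}D_{K-1}x_{K-1}.$$
Since $D_{K-1}\xi_{K-1}=0$, the hypothesis gives
$$\bar y_1\ge r/2,\qquad\|o-\varepsilon y_K\|_\infty\le5a_or,\qquad\|c\|_\infty\le3a_cr,\qquad\|\mathcal Tc\|_\infty\le3na_cr.$$
Recall also that $\|\varepsilon'\ell y\|_\infty\le a_or$.

*1) The paired slots cancel on the control rows.* On the $o$ and $c$ rows of (11), the term $(-1)^g\varepsilon Gy$ has magnitude at least $\varepsilon r/2$. All other terms total at most $\varepsilon r/10$. On the clock rows, $\varepsilon\Theta_gy$ has sign $(-1)^g$ and magnitude at least $5C_zr$, while the other terms total at most $3C_zr$. Each paired slot thus votes $(-1)^g$.

*2) The clock runs as designed.* The pivot's vote follows $-Mz$. For even $Q$, the helper votes $-1$ on every clock row. This adds $\eta\mathbf 1$ to each increment of $\tilde z$, which the change of variables to $z$ removes. Lemma 5 therefore applies for either parity, and $(\hat o,\hat c)$ has the prescribed accuracy.

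*3) The carrier tracks its target.* Suppose $c_i-c_i^\star>\delta_cr/2$. The pivot then votes $+1$, so $c_i$ does not increase. If $c_i^\star$ decreases during the round, the helper, when present, also votes $+1$. Indeed, the falling case of (10) gives a margin of $a_cr/2$, and the errors total at most $(n+2)\delta_cr+a_or+O(\eta)<a_cr/4$. In that case $c_i$ decreases by at least $\eta\nu_c$.

The error therefore does not grow. The case $c_i-c_i^\star<-\delta_cr/2$ is symmetric. Since the error changes by $O(\eta)$ per round, the third bound in (12) holds at $T$.

*4) The output tracks its target.* If $|o_i-o_i^\star|>\delta_o'r$, the pivot votes $\operatorname{sgn}(o_i-o_i^\star)$. In the first and third quarters of a $P_o$-window, $\varepsilon|\bar c|\ge40a_or$. This exceeds the other terms seen by the helper, which total at most $11a_or$.

The helper thus votes $+1$ in the first quarter and $-1$ in the third. Its window average has magnitude at most $1/2+O(\eta)$. The total vote therefore meets the hypothesis of Lemma 6 with margin $1/4$, and the second bound holds at $T$.

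*5) The amplifier tracks its targets.* Put $e_j=x_j-\xi_j$. By (6) and (7), $e_j$ obeys the recursion of Lemma 6 with the parameters chosen above. For $j<K$, (9) shows that all slots follow
$$x_j+\gamma_0D_jx_{j+1}=e_j+\big(1-\psi(P_j\log_{16}r+b_j/k)\big)\xi_j+\gamma_0D_je_{j+1}.$$
The last term has magnitude at most $\delta_j'r/2$.

Consider a coordinate of $e_j$ that stays above $\delta_j'r$, or below $-\delta_j'r$, throughout a $P_j$-window. The vote equals its sign whenever $\psi=1$. By (8), for small $\eta$ this occurs in more than a fraction $(1+\beta)/2$ of the rounds. The average vote thus has margin at least $\beta$.

For $j=K$, all slots follow $e_K-\varepsilon(o-o^\star)$, and the second term has magnitude at most $\delta_K'r/2$. Lemma 6 gives the first bound at $T$ for every $j$.

The required smallness of $\eta$ does not depend on $T$, so (12) holds for all $t$. In particular, $\bar y_1^{\,t}\ge(1+\eta t)/2$. Since $E$ is injective and independent of $\eta$, we obtain $\|\mathbf w^{(t)}\|\ge c_0(1+\eta t)$, which proves Theorem 3.
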